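\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\Haar}{\mathrm{Haar}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\title{A Low-Degree Lower Bound with the Optimal Exponent for\\
Bicriteria $\ell_p$ Low Rank Approximation, $1\le p<2$}
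\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $1\le p<2$, Mahankali and Woodruff gave a polynomial time algorithm for
entrywise $\ell_p$ rank-$k$ approximation with approximation factor
$\widetilde O(k^{1/p-1/2})$ and output rank $\widetilde O(k)$. They showed that
the exponent is optimal for algorithms that select that many columns. We show
that it is also the limit for low-degree tests, even when the output may be any
matrix of rank $k^{1+\delta}$.

For every $\eta>0$ there are $\delta,c>0$ such that, for all large powers of two
$n$, we construct a random $n\times n$ matrix with the following properties. With
high probability it has a rank-$n^{1-\delta}$ approximation with relative
$\ell_p$ error $O(n^{-(1/p-1/2)+\eta})$. Its moments up to degree $n^{1-\eta}$ are
exactly those of a matrix of independent standard Gaussians. No polynomial
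threshold function of degree $n^c$ distinguishes it from such a matrix. A
Gaussian matrix, in contrast, has constant relative error even at rank $n/32$.
The exponent is sharp, since a test of degree four succeeds once the relative
error is a small multiple of $n^{-(1/p-1/2)}$. The main ingredient is an exact
orthogonal design of degree $n^{1-\eta}$ that is concentrated on non-rigid
matrices.

These lower bounds are unconditional, but hold in restricted models. They extend
to all polynomial time algorithms if our distribution is pseudorandom, which we
conjecture and do not prove.
\end{abstract}

\section{Introduction}

Entrywise $\ell_p$ low rank approximation is a version of principal component
analysis which, for $p<2$, is less sensitive to outlying entries. Given a matrix
$A$ and a rank parameter $k$, the goal is to compete with
$$\OPT_{p,k}(A)=\min_{\rank L\le k}\|A-L\|_p,
\qquad \|M\|_p=\Big(\sum_{i,j}|M_{i,j}|^p\Big)^{1/p}.$$
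The problem is NP-hard for $p=1$ \cite{GV18}, and the strongest known polynomial
time guarantees are \emph{bicriteria}: the output may have rank larger than $k$.
Throughout, we write
$$\theta=\frac1p-\frac12 .$$

Mahankali and Woodruff \cite{MW21} gave two bicriteria algorithms for $1\le p<2$.
The first runs in polynomial time and has approximation factor
$\widetilde O(k^\theta)$ and output rank $\widetilde O(k)$. Here $\widetilde O$
hides logarithms of the dimensions. The second has approximation factor
$1+\varepsilon$ and output rank $3k$, and its running time is exponential in
$\poly(k/\varepsilon)$. The output of the first algorithm is spanned by columns of
$A$. Among algorithms that select $k\poly(\log k)$ columns, the exponent $\theta$
cannot be improved \cite{SWZ17,MW21}.

That lower bound does not concern computation. Its hard instance is a Gaussian
matrix with $k$ rows stacked on an identity matrix. Replacing the identity by
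zero gives the very solution that no small set of columns can compete with.

The computational lower bounds that we know of, on the other hand, require output
rank exactly $k$. For $1<p<2$, Ban et al.\ \cite{BBB19} ruled out constant factors
under the Small Set Expansion Hypothesis (SSEH). This was extended in \cite{MW21}
to allow additive error $2^{-\poly(k)}\|A\|_p$. Recently Bhattiprolu
\cite[Remark 1.1]{Bha26} obtained almost polynomial hardness for $p=1$ by way of
the reduction of \cite{BBB19}. That reduction asks for the rank of a matrix to be
lowered by one, so its instances have error zero as soon as one extra dimension
is allowed. This leaves the following question.

\begin{center}
\emph{\textbf{Question:} Can an efficient algorithm with output rank
$\widetilde O(k)$ beat the exponent $1/p-1/2$\\ if its output need not be spanned
by columns of the input?}
\end{center}

We study this question in the low-degree model \cite{Hop18,KWB22}, a standard
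source of evidence for average-case hardness. An approximation algorithm can tell
a distribution with small optimum from one with large optimum. One therefore looks
for two such distributions that polynomials of low degree cannot tell apart, as in
the quiet planting approach of Bandeira, Kunisky and Wein \cite{BKW20}. Degree $D$
serves as a proxy for running time roughly $2^{D}$.

\subsection{Our Results}

\subsubsection{A Hard Distribution}

We answer the question negatively in this model. Throughout, $G$ denotes an
$n\times n$ matrix of independent $N(0,1)$ entries, so that
$\|G\|_p=\Theta(n^{2/p})$ with high probability.

\begin{theorem}[Hard Distribution]\label{thm:main}
There is an absolute constant $c_0>0$ such that for every $\eta\in(0,\frac12)$
there are $\delta,c>0$ with the following property. For every sufficiently large
power of two $n$, with $k=\lfloor n^{1-\delta}\rfloor$, there is a distribution
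$\calP$ on $\R^{n\times n}$ such that, for $A\sim\calP$:
\begin{enumerate}
\item With probability $1-o(1)$, for all $p\in[1,2]$,
$\ \OPT_{p,k}(A)\le n^{-\theta+\eta}\cdot n^{2/p}$.
\item With probability $1-o(1)$, for all $p\in[1,2]$,
$\ \OPT_{p,n/32}(G)\ge c_0\cdot n^{2/p}$.
\item $\E f(A)=\E f(G)$ for every polynomial $f$ of degree at most $n^{1-\eta}$.
\item $|\Pr[f(A)\ge0]-\Pr[f(G)\ge0]|\le n^{-c}$ for every polynomial $f$ of degree
at most $n^c$.
\end{enumerate}
Moreover, $\calP$ is within total variation distance $o(1)$ of the output of
Algorithm \ref{alg:sample}, which performs $\poly(n)$ standard matrix operations
on random bits and Gaussians.
\end{theorem}

Items 1 and 2 give a gap of $\Omega(k^{\theta-\eta})$ in the error (for
$\eta<\theta$) and, at the same time, a gap of $\Omega(k^\delta)$ in the rank. By
item 3, a polynomial of degree at most $n^{1-\eta}/2$ has the same mean and
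variance on both distributions. Corollary \ref{cor:spectral} gives an analogue for
spectral statistics. Item 4 rules out thresholding a polynomial, with no condition
on its variance.

The exponent in item 1 is the best possible. Proposition \ref{prop:four} gives a
single polynomial of degree four that is nonnegative on $G$ with high probability,
and negative on every matrix with $\OPT_{p,k}<\frac18 n^{-\theta}\cdot n^{2/p}$.
So degree four attains the exponent $\theta$, and degree $n^{1-\eta}$ does not
attain $\theta-\eta$.

\subsubsection{Consequences for Approximation Algorithms}

Any polynomial improvement to the first algorithm of \cite{MW21} would distinguish
the two distributions. This remains true if the algorithm is given polynomially
more rank and a constant relative additive error.

\begin{corollary}[Beating the Exponent Gives a Distinguisher]\label{cor:alg}
Let $p\in[1,2)$ and $\xi\in(0,\theta)$, and take $\delta$ and $\calP$ from Theorem
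\ref{thm:main} with $\eta=\xi/2$. Suppose that an algorithm, given
$A\in\R^{n\times n}$ and $k$, runs in time $T(n)$ and with probability at least
$2/3$ returns $\widehat A$ such that
$$\rank\widehat A\le k^{1+\delta},\qquad
\|A-\widehat A\|_p\le k^{\theta-\xi}\,\OPT_{p,k}(A)+\frac{c_0}{4}\|A\|_p .$$
Then there is a test, running in time $T(n)+\poly(n)$, that accepts $A\sim\calP$
with probability at least $2/3-o(1)$ and accepts $G$ with probability $o(1)$.
\end{corollary}

We do not prove NP-hardness, and a low-degree lower bound does not by itself
exclude all polynomial time algorithms. General conjectures to that effect have
counterexamples \cite{HW21,BHJK25}. For all polynomial time algorithms, optimality
of the exponent follows from the next statement, for which items 3 and 4 are our
evidence.

\begin{conjecture}\label{conj}
For every fixed $\eta$, no randomized polynomial time algorithm distinguishes the
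output of Algorithm \ref{alg:sample} from $G$ with constant advantage.
\end{conjecture}

Vaikuntanathan and Zamir \cite{VZ25} consider a conjecture of a similar kind for
Kac's walk. Table \ref{table} compares our result with earlier lower bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{|c c c c l|}
\hline
Work & $p$ & Factor & Output rank & Applies to\\
\hline
\cite{SWZ17} & $1$ & $k^{1/2-\xi}$ & $\poly(k)$ & column subsets\\
\cite{MW21} & $(1,2)$ & $k^{\theta-\xi}$ & $k\poly(\log k)$ & column subsets\\
\cite{BBB19} & $(1,2)$ & any constant & $k$ & polynomial time, under SSEH\\
\cite{Bha26} & $1$ & $2^{\log^{1-\xi}n}$ & $k$ &
polynomial time, if $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\poly(\log n)})$\\
\hline
This paper & $[1,2)$ & $k^{\theta-\xi}$ & $k^{1+\delta}$ & low-degree tests\\
This paper & $[1,2)$ & $k^{\theta-\xi}$ & $k^{1+\delta}$ &
polynomial time, under Conjecture \ref{conj}\\
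\hline
\end{tabular}
\caption{Lower bounds for $\ell_p$ low rank approximation. Here $\xi>0$ is
arbitrarily small and $\delta>0$ depends on $\xi$. The algorithm of \cite{MW21}
has factor $\widetilde O(k^\theta)$ and output rank $\widetilde O(k)$.}
\label{table}
\end{table}

\subsubsection{Non-Rigid Orthogonal Designs}

A distribution on the orthogonal group $\mathrm{O}(n)$ is an \emph{exact design of
degree $D$} if every polynomial of degree at most $D$ in the matrix entries has the
same mean under it as under Haar measure. We use a version of Valiant's
non-rigidity \cite{Val77} that also controls the size of the changed entries.

\begin{definition}
A matrix is \emph{$(r,K)$-compressible} if it equals $L+X$, where $\rank L\le r$
and each row of $X$ has at most $K$ nonzero entries and $\ell_1$ norm at most $K$.
\end{definition}

\begin{theorem}[Non-Rigid Designs]\label{thm:design}
For every $\gamma\in(0,\frac12)$ there is $\delta_0\in(0,\gamma)$ such that, for
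every sufficiently large power of two $n$, there is an exact design of degree
$n^{1-\gamma}$ on $\mathrm{O}(n)$ whose samples are
$(n^{1-\delta_0},n^\gamma)$-compressible with probability at least $1-n^{-10}$.
\end{theorem}

\subsection{Our Techniques}

\paragraph{Hiding a sparse matrix.}
To obtain a gap of $n^{\theta}$ we plant $A=L+X$, where $L$ has rank $o(n)$ and each
row of $X$ has a few entries of size roughly $\sqrt n$. Such a matrix seems easy to
recognize. If $L$ and $X$ are independent, the large entries are visible. If $L$
cancels them and $X$ is well conditioned, then $X$ reappears once the top singular
values of $A$ are removed.

The way around this comes from the theorem of Alman and Williams \cite{AW17} that
the Walsh--Hadamard matrix $H$ is not rigid. All entries of $H$ have the same
magnitude and all its singular values are equal, so neither test sees anything.
Malykhin \cite{Mal22} deduced from their method that, for $p<2$, the matrix $H$ has
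low rank $\ell_p$ approximations with polynomially small relative error. We need
the exponent of this error to approach $\theta$, and Lemma \ref{lem:hadamard} gives
a short proof of that form of the statement. It applies polynomial interpolation,
as in \cite{AW17}, to eigenvalues instead of entries. Changing a few eigenvalues to
make a matrix sparse is also the approach of Dvir and Liu \cite{DL20}.

\paragraph{A constant number of rounds.}
The matrix $H$ is itself easy to recognize, so we multiply several copies of it,
with random signed permutations in between. Products of this kind are familiar from
fast dimension reduction \cite{AC09} and from approximate unitary designs
\cite{NHKW17,MPSY24}. Our difficulty is that the sparsities of the factors
multiply, so we can afford only a constant number of rounds. Since there are up to
$n^{2d}$ monomials of degree $d$, each round must reduce their bias by a factor
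$n^{-\Omega(d)}$. A spectral gap that does not improve with $d$ is not enough.

We prove such a bound for all $d\le n^{1-\gamma}$. The moments that are new in
degree $d$ are carried by traceless tensors of order $d$. If a tensor is invariant
under signed permutations, then every index in a nonzero entry occurs an even
number of times. We show that if it is also traceless, then it behaves as if every
index occurred at least four times (Lemma \ref{lem:traceless}). Such a tensor is
too concentrated to remain concentrated after a change of basis whose small
submatrices have small norm. This gives a contraction of $(d/n)^{d/4}$ per round,
up to a factor $(\log n)^{O(d)}$.

\paragraph{From designs to Gaussians.}
The remaining bias is small enough to be cancelled exactly by mixing in another
distribution with tiny weight, as Alon, Goldreich and Mansour \cite{AGM03} do for
almost $k$-wise independent bits. A Gaussian matrix is distributed as
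$O\Sigma O'$, where $O,O'$ are Haar and $\Sigma$ is diagonal. Since $\Sigma$ is
sparse, drawing $O,O'$ from our design gives a low rank plus sparse matrix with
Gaussian moments. Finally, a sum of a small polynomial number of such matrices
still has this form, and it fools threshold functions by a theorem of Kelley and
Meka \cite{KM22}.

\subsection{Paper Outline}

Section \ref{sec:design} proves Theorem \ref{thm:design}. Section \ref{sec:hard}
proves Theorem \ref{thm:main} and its corollaries. Appendix \ref{app:four} gives
the matching test of degree four.

\section{Non-Rigid Orthogonal Designs}\label{sec:design}

\subsection{Preliminaries: Notation and Small Submatrices}

Let $n=2^\ell$. We write $\|M\|_{\op}$ for the spectral norm, $\|M\|_F$ for the
Frobenius norm, and $\|M\|_{\row}$ for the largest $\ell_1$ norm of a row. The last
of these is submultiplicative, and $\|M\|_p\le n^{1/p}\|M\|_{\row}$ for
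$M\in\R^{n\times n}$ and $p\ge1$. The submatrix with rows $S'$ and columns $S$ is
$M_{S',S}$. The normalized Walsh--Hadamard matrix is
$$H=h^{\otimes\ell},\qquad h=\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$
We use the following case of the main chaining estimate of Rudelson and Vershynin.

\begin{lemma}[{From \cite[Section 3]{RV08}}]\label{lem:rv}
Let $x_1,\dots,x_n\in[-1,1]^n$, let $\epsilon_1,\dots,\epsilon_n$ be independent
uniform signs, and let $2\le s\le n$. For an absolute constant $C$,
$$\E\max_{|U|\le s}\Big\|\Big(\sum_i\epsilon_ix_ix_i^T\Big)_{U,U}\Big\|_{\op}
\le C\sqrt s\,\log^2n\cdot
\max_{|U|\le s}\Big\|\Big(\sum_ix_ix_i^T\Big)_{U,U}\Big\|_{\op}^{1/2}.$$
\end{lemma}

Call $F\in\mathrm{O}(n)$ \emph{spread} if
$\|F_{U,U}\|_{\op}\le\sqrt{d/n}\,\log^4n$ whenever $2\le d\le n$ and $|U|\le d$.

\begin{lemma}[Spread Matrices]\label{lem:spread}
If $\Lambda$ is a diagonal matrix of independent uniform signs, then $F=H\Lambda H$
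is spread with probability $1-O(1/\log n)$.
\end{lemma}
\begin{proof}
Let the $x_i$ be the columns of $\sqrt n H$. Then $\sum_ix_ix_i^T=nI$ and
$\sum_i\Lambda_{i,i}x_ix_i^T=nF$. Lemma \ref{lem:rv} gives
$\E\max_{|U|\le s}\|F_{U,U}\|_{\op}\le C\sqrt{s/n}\log^2n$. By Markov's inequality,
this maximum exceeds $\sqrt{s/(2n)}\log^4n$ with probability $O(1/\log^2n)$. Take a
union bound over $s=2,4,8,\dots,n$, and for a given $d$ use the power of two with
$d\le s<2d$.
\end{proof}

\subsection{Compressing the Walsh--Hadamard Matrix}

\begin{lemma}[Products]\label{lem:product}
If $M$ is $(r,K)$-compressible and $M'$ is $(r',K')$-compressible, then $MM'$ is
$(r+r',KK')$-compressible. Signed permutation matrices are $(0,1)$-compressible.
\end{lemma}
\begin{proof}
If $M=L+X$ and $M'=L'+X'$, then $MM'=(LM'+XL')+XX'$. Both $\|\cdot\|_{\row}$ and
the largest number of nonzero entries in a row are submultiplicative.
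\end{proof}

\begin{lemma}[Non-Rigidity with Small Entries]\label{lem:hadamard}
For every integer $1\le w\le\ell/2$, the matrix $H$ is
$\big(2ne^{-2w^2/\ell},\,(6\ell/w)^{2w}\big)$-compressible.
\end{lemma}
\begin{proof}
Let $h_j$ act as $h$ on the $j$-th tensor factor and as the identity on the others.
These are commuting symmetric involutions with product $H$. Hence
$N=\sum_j(I-h_j)/2$ has eigenvalue $m$ with multiplicity $\binom\ell m$ for
$0\le m\le\ell$, and $H$ acts as $(-1)^m$ on that eigenspace.

Put $a=\lceil\ell/2\rceil-w$ and
$$q(x)=(-1)^a\sum_{i=0}^{2w}(-2)^i\binom{x-a}{i}.$$
By the binomial theorem, $q(m)=(-1)^m$ for all integers $a\le m\le a+2w$. Every
other integer has $|m-\ell/2|\ge w$. So Hoeffding's inequality gives
$\rank(H-q(N))\le2ne^{-2w^2/\ell}$.

For $0\le b\le\ell$ we have $N-bI=(\ell/2-b)I-\frac12\sum_jh_j$, and thus
$\|N-bI\|_{\row}\le2\ell$. Using $\sum_{i\le m}y^i/i!\le(ey/m)^m$ for $y\ge m$,
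$$\|q(N)\|_{\row}\le\sum_{i=0}^{2w}\frac{(4\ell)^i}{i!}
\le\Big(\frac{2e\ell}{w}\Big)^{2w}\le\Big(\frac{6\ell}{w}\Big)^{2w}.$$
Finally, index rows and columns by $\{0,1\}^\ell$. Nonzero entries of $N$ join
indices at Hamming distance at most one. Each row of $q(N)$ therefore has at most
$\sum_{i\le2w}\binom\ell i\le(e\ell/(2w))^{2w}$ nonzero entries.
\end{proof}

\subsection{One Round Contracts Traceless Tensors}

The group $\mathrm{O}(n)$ acts on $(\R^n)^{\otimes d}$ by $O\mapsto O^{\otimes d}$.
The \emph{contraction} of a tensor in two positions sets the two indices equal and
sums over their common value. It is an equivariant map to $(\R^n)^{\otimes(d-2)}$.
Let $\calT_d$ be the space of \emph{traceless} tensors, those for which all
contractions vanish. It is preserved by $\mathrm{O}(n)$. Let
$\calT_d^{\mathrm{inv}}\subseteq\calT_d$ consist of the tensors fixed by every
signed permutation.

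For a tensor $T$ and a set $S\subseteq[n]$, let $T_S$ agree with $T$ on the tuples
$(i_1,\dots,i_d)$ with $\{i_1,\dots,i_d\}=S$, and be zero elsewhere. We write
$\|T\|$ for the Euclidean norm.

\begin{lemma}[Invariant Traceless Tensors Are Concentrated]\label{lem:traceless}
Let $1\le d\le n/2$. If $d$ is odd or $d=2$, then $\calT_d^{\mathrm{inv}}=\{0\}$.
Otherwise, every $T\in\calT_d^{\mathrm{inv}}$ with $\|T\|=1$ satisfies
$$\sum_{S\subseteq[n]}\|T_S\|\le e^{2d}\,(n/d)^{d/8},$$
and $T_S=0$ whenever $|S|>d/2$.
\end{lemma}
\begin{proof}
The \emph{pattern} of a tuple is the partition of $[d]$ that groups the positions
holding equal indices. By invariance under permutations, $T$ takes a single value
$\tau(P)$ on all tuples with pattern $P$. By invariance under sign changes,
$\tau(P)=0$ unless all blocks of $P$ have even size. This settles odd $d$ and the
last assertion. If $d=2$, then $T$ is a traceless multiple of the identity, so
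$T=0$.

Now let $d\ge4$ be even, and consider only partitions with even blocks. A partition
with $v$ blocks is the pattern of $(n)_v=n(n-1)\cdots(n-v+1)$ tuples. For such a
partition let $m(P)=(n)_v\,\tau(P)^2$, and let $m_v$ be the sum of $m(P)$ over all
of them. Then $\sum_vm_v=1$.

\begin{claim}\label{claim:recursion}
For $2\le v\le d/2$, we have $(2v-d/2)\,m_v\le(2d^2/n)\,m_{v-1}$.
\end{claim}
\begin{proof}
Let $P$ have $v$ blocks, one of which is a pair $E$. For another block $B$ of $P$,
let $P_{E,B}$ be obtained by merging $E$ with $B$. Fix the indices outside $E$
according to $P$, and contract $T$ in the two positions of $E$. The summation index
equals either one of the $v-1$ values already used or one of the $n-v+1$ others.
Hence
$$(n-v+1)\,\tau(P)+\sum_{B\ne E}\tau(P_{E,B})=0 .$$
By the Cauchy--Schwarz inequality with weights $|B|$,
$$(n-v+1)^2\,\tau(P)^2\le d\sum_{B\ne E}\frac{\tau(P_{E,B})^2}{|B|}.$$
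Multiplying by $(n)_{v-1}/(n-v+1)$ and using $n-v+1\ge n/2$, we get
\begin{equation}\label{eq:merge}
m(P)\le\frac{2d}{n}\sum_{B\ne E}\frac{m(P_{E,B})}{|B|}.
\end{equation}

Sum \eqref{eq:merge} over all choices of $(P,E)$. If $P$ has $j$ blocks of size
two, then $d\ge2j+4(v-j)$. So $P$ occurs $j\ge2v-d/2$ times on the left. On the
right, fix $P'$ with $v-1$ blocks. A triple $(P,E,B)$ with $P_{E,B}=P'$ is
specified by a block $B'$ of $P'$ of size at least four and a pair $E\subset B'$.
The coefficient of $m(P')$ is therefore
$$\frac{2d}{n}\sum_{B'\in P',\ |B'|\ge4}\binom{|B'|}{2}\frac1{|B'|-2}
\le\frac{2d}{n}\sum_{B'\in P'}|B'|=\frac{2d^2}{n}.$$
This proves the claim.
\end{proof}

Let $v_0=\lfloor d/4\rfloor$. For $v=v_0+u$ with $u\ge1$ we have
$2v-d/2\ge2u-1\ge u$. Starting from $m_{v_0}\le1$, Claim \ref{claim:recursion}
gives
$$m_{v_0+u}\le\frac{(2d^2/n)^u}{u!}\le e^{2d}\Big(\frac dn\Big)^u .$$
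Also $\binom nv\le(n/d)^v\,d^v/v!\le e^d(n/d)^v$. Using the last display for
$v>v_0$, and $m_v\le1$ for $v\le v_0$, we obtain
$\binom nv m_v\le e^{3d}(n/d)^{d/4}$ for all $v$. Since
$\sum_{|S|=v}\|T_S\|^2=m_v$, the Cauchy--Schwarz inequality gives
$$\sum_S\|T_S\|\le\sum_{v=1}^{d/2}\sqrt{\binom nv m_v}
\le\frac d2\,e^{3d/2}(n/d)^{d/8}\le e^{2d}(n/d)^{d/8}.$$
This proves the lemma.
\end{proof}

\begin{lemma}[Contraction in One Round]\label{lem:round}
Fix $\gamma>0$ and let $n$ be sufficiently large. If $F$ is spread and
$1\le d\le n^{1-\gamma}$, then for all $T,T'\in\calT_d^{\mathrm{inv}}$,
$$|\langle T',F^{\otimes d}T\rangle|\le n^{-\gamma d/5}\,\|T\|\,\|T'\|.$$
\end{lemma}
\begin{proof}
We may assume that $d\ge4$ is even and that $T,T'$ are unit tensors. Let
$|S|,|S'|\le d/2$. The tensor $T_S$ lies in $(\R^S)^{\otimes d}$, and $T'_{S'}$ lies
in $(\R^{S'})^{\otimes d}$. Hence
$$|\langle T'_{S'},F^{\otimes d}T_S\rangle|
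\le\|F_{S',S}\|_{\op}^d\,\|T_S\|\,\|T'_{S'}\|.$$
Now $F_{S',S}$ is a submatrix of $F_{U,U}$ for $U=S\cup S'$, and $|U|\le d$. Summing
over $S$ and $S'$ and applying Lemma \ref{lem:traceless},
$$|\langle T',F^{\otimes d}T\rangle|
\le\Big(\sqrt{d/n}\,\log^4n\Big)^d e^{4d}(n/d)^{d/4}
=\Big(e^4(d/n)^{1/4}\log^4n\Big)^d .$$
This is at most $n^{-\gamma d/5}$ for large $n$, because $d/n\le n^{-\gamma}$.
\end{proof}

\subsection{Construction and Analysis of the Design}\label{sec:construction}

Given $\gamma$, set $t=\lceil25/\gamma\rceil$. For $F\in\mathrm{O}(n)$, let $\mu_F$
be the distribution of
\begin{equation}\label{eq:product}
O=\Pi_0F\,\Pi_1F\cdots\Pi_{t-1}F\,\Pi_t ,
\end{equation}
where the $\Pi_i$ are independent uniformly random signed permutation matrices.

\begin{lemma}[An Exact Design Near $\mu_F$]\label{lem:exact}
Let $n$ be sufficiently large and let $F$ be spread. There is an exact design
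$\nu_F$ of degree $n^{1-\gamma}$ within total variation distance $n^{-10}$ of
$\mu_F$.
\end{lemma}
\begin{proof}
Let $D=\lfloor n^{1-\gamma}\rfloor$ and $1\le d\le D$. The operator
$Q=\E\,\Pi_0^{\otimes d}$ preserves $\calT_d$, and on that space it is the
orthogonal projection onto $\calT_d^{\mathrm{inv}}$. By independence,
$\E_{\mu_F}O^{\otimes d}=(QF^{\otimes d}Q)^t$. By Lemmas \ref{lem:traceless} and
\ref{lem:round}, its restriction to $\calT_d$ is zero for $d\le3$, and in general
\begin{equation}\label{eq:bias}
\big\|\E_{\mu_F}O^{\otimes d}|_{\calT_d}\big\|_{\op}
\le n^{-\gamma dt/5}\le n^{-5d}.
\end{equation}
The same holds after complexification.

Let $\mathcal R_d$ contain one unitary representative of each irreducible
representation of $\mathrm{O}(n)$ that occurs in $(\mathbb C^n)^{\otimes d}$ and in
no lower tensor power. So $\mathcal R_0$ consists of the trivial representation. By
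Schur's lemma, all contractions vanish on a copy of $\pi\in\mathcal R_d$ inside
$(\mathbb C^n)^{\otimes d}$. This copy thus lies in the complexification of
$\calT_d$, and \eqref{eq:bias} bounds $\|\E_{\mu_F}\pi\|_{\op}$. Note also that
$\sum_{\pi\in\mathcal R_d}(\dim\pi)^2\le n^{2d}$. Define
$$\varphi(O)=\mathrm{Re}\sum_{d=1}^D\sum_{\pi\in\mathcal R_d}
\dim\pi\cdot\tr\big((\E_{\mu_F}\pi)\,\pi(O)^*\big).$$
For every $O\in\mathrm{O}(n)$,
$$|\varphi(O)|\le\sum_{d=1}^D\sum_{\pi\in\mathcal R_d}
(\dim\pi)^2\,\|\E_{\mu_F}\pi\|_{\op}\le\sum_{d\ge4}n^{-3d}\le n^{-10}.$$

A real polynomial $f$ of degree at most $D$ is a linear combination of matrix
entries of the representations in $\mathcal R_0,\dots,\mathcal R_D$. The Schur
orthogonality relations therefore give
$$\E_{\mu_F}f=\E_{\Haar}[(1+\varphi)f],\qquad \E_{\Haar}\varphi=0 .$$
With $\zeta=n^{-10}$, let
$$\nu_F=\frac{\mu_F+(\zeta-\varphi)\cdot\Haar}{1+\zeta}.$$
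This measure is nonnegative and has total mass one. It is within total variation
distance $\zeta$ of $\mu_F$. For $f$ as above,
$$\E_{\nu_F}f=\frac{\E_{\Haar}[(1+\varphi)f]+\E_{\Haar}[(\zeta-\varphi)f]}{1+\zeta}
=\E_{\Haar}f ,$$
so $\nu_F$ is an exact design.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:design}]
Let $\Lambda$ be any diagonal sign matrix for which $F=H\Lambda H$ is spread. One
exists by Lemma \ref{lem:spread}. We show that $\nu_F$ has the required property. By
Lemma \ref{lem:exact}, it suffices to compress every product \eqref{eq:product}.

Choose $\rho\in(0,\gamma/2)$ with $4t\rho\log_2(6/\rho)\le\gamma/2$, and let
$\delta_0=\rho^2$. By Lemma \ref{lem:hadamard} with $w=\lceil\rho\ell\rceil$, the
matrix $H$ is $(r,K)$-compressible with
$$r=2n^{1-2\rho^2},\qquad K=(6/\rho)^2\,n^{2\rho\log_2(6/\rho)}.$$
The product \eqref{eq:product} consists of $2t$ copies of $H$ and of signed
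permutations. By Lemma \ref{lem:product} it is $(2tr,K^{2t})$-compressible. For
large $n$ we have $2tr\le n^{1-\delta_0}$ and
$K^{2t}\le(6/\rho)^{4t}n^{\gamma/2}\le n^\gamma$.
\end{proof}

\section{The Lower Bound for $\ell_p$ Low Rank Approximation}\label{sec:hard}

\subsection{Preliminaries: Gaussian Matrices and Threshold Functions}

We use the standard estimates $\E\|G\|_{\op}\le2\sqrt n$ and
$n-1\le\E\|G\|_F\le n$. We also use Gaussian concentration: if $g$ is $1$-Lipschitz
in the Frobenius norm, then each of the events $g(G)\ge\E g(G)+u$ and
$g(G)\le\E g(G)-u$ has probability at most $e^{-u^2/2}$. H\"older's inequality
gives, for $M\in\R^{n\times n}$ and $p\in[1,2]$,
\begin{equation}\label{eq:holder}
n^{2/p-2}\|M\|_1\le\|M\|_p\le n^{2/p-1}\|M\|_F .
\end{equation}

A random vector \emph{matches $D$ moments} if every polynomial of degree at most $D$
has the same mean on it as on a standard Gaussian vector. The following is the
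guarantee of the generator of Kelley and Meka. It is used only for item 4 of
Theorem \ref{thm:main}.

\begin{theorem}[Sums Fool Threshold Functions, from \cite{KM22}]\label{thm:km}
There is an absolute constant $C_1\ge1$ such that for every $d\ge1$ and
$\varepsilon\in(0,\frac12)$ there is an explicit integer
$J\le(d/\varepsilon)^{C_1}$ with the following property. Let $Y_1,\dots,Y_J$ be
independent copies of a random vector in $\R^m$ that matches
$(d/\varepsilon)^{C_1}$ moments, and let $Z=J^{-1/2}\sum_jY_j$. Then for a standard
Gaussian $g\in\R^m$ and every polynomial $f$ of degree at most $d$,
$$|\Pr[f(Z)\ge0]-\Pr[f(g)\ge0]|\le\varepsilon .$$
\end{theorem}

The next lemma adapts the usual counting proof that random matrices are rigid.

\begin{lemma}[Gaussian Matrices Have Large Error]\label{lem:null}
There is an absolute constant $c_0>0$ such that, for large $n$,
$\OPT_{1,n/32}(G)\ge c_0n^2$ with probability at least $1-e^{-n^2/144}$.
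\end{lemma}
\begin{proof}
For a fixed matrix $X$, let $g_X(G)$ be the Frobenius distance from $G-X$ to the
matrices of rank at most $n/32$. This function is $1$-Lipschitz. If $G'$ is an
independent copy of $G$, then $g_X(G)+g_X(G')$ is at least the distance from $G-G'$
to the matrices of rank at most $n/16$. Hence
$$g_X(G)+g_X(G')\ge\|G-G'\|_F-\sqrt{n/16}\;\|G-G'\|_{\op}.$$
Since $G-G'$ is distributed as $\sqrt2G$, we get
$2\,\E g_X(G)\ge\sqrt2\,(n/2-1)$. So $\E g_X(G)\ge n/3$ for large $n$, and
$\Pr[g_X(G)\le n/6]\le e^{-n^2/72}$.

Suppose that $\|G-L\|_1<c_0n^2$ for some $L$ of rank at most $n/32$. Round each
entry of $G-L$ toward zero to a multiple of $1/6$, and call the result $X$. Then
$g_X(G)\le\|G-L-X\|_F\le n/6$. Moreover, $6X$ is an integer matrix of $\ell_1$ norm
at most $m=\lfloor6c_0n^2\rfloor$. There are at most $2^m\binom{n^2+m}{m}$ such
matrices, and this is at most $e^{n^2/144}$ if $c_0$ is a small enough constant. A
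union bound over $X$ completes the proof.
\end{proof}

\subsection{Sampling Algorithm and Analysis}

Given $\eta$, let $\gamma=\eta/4$, and take $t$ and $\delta_0$ from Section
\ref{sec:construction}. Set $\delta=\delta_0/3$ and $c=\delta/(2C_1)$. Let $J$ be
given by Theorem \ref{thm:km} for $d=\lfloor n^c\rfloor$ and $\varepsilon=n^{-c}$.
Then
\begin{equation}\label{eq:J}
J\le(d/\varepsilon)^{C_1}\le n^\delta\le n^\gamma\le n^{1-\gamma}.
\end{equation}

\begin{algorithm}[ht]
\caption{Sampling a matrix that looks Gaussian but has small $\ell_p$ error at rank
$n^{1-\delta}$.}\label{alg:sample}
\begin{algorithmic}
\Require $n$ a power of two, and the parameters $t,J$
\Ensure $A\in\R^{n\times n}$
\State $F\gets H\Lambda H$, where $\Lambda$ is a uniformly random diagonal sign matrix
\For{$j=1\to J$}
  \State $O_j,O_j'\gets$ independent samples from $\mu_F$, as in \eqref{eq:product}
  \State $\Sigma_j\gets$ the diagonal matrix of singular values of a fresh
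  $n\times n$ Gaussian matrix
  \State $Y_j\gets O_j\Sigma_jO_j'$
\EndFor
\State $Z\gets J^{-1/2}\sum_jY_j$
\State $W\gets$ a fresh $n\times n$ Gaussian matrix
\State \Return $A=\sqrt{1-1/n}\;Z+W/\sqrt n$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Define $\calP$ by making two changes to Algorithm \ref{alg:sample}: condition on $F$
being spread, and draw $O_j,O_j'$ from $\nu_F$ instead of $\mu_F$. By Lemmas
\ref{lem:spread} and \ref{lem:exact}, this moves the output distribution by
$O(1/\log n)+2Jn^{-10}=o(1)$ in total variation. It suffices to prove items 1, 3 and
4 conditionally on each spread $F$. Given $F$, the $Y_j$ are independent and
identically distributed.

\emph{Item 1.} With probability $1-o(1)$, all $2J$ matrices $O_j,O_j'$ are
$(n^{1-3\delta},n^\gamma)$-compressible, all $\Sigma_j$ have entries at most
$3\sqrt n$, and $\|W\|_F\le2n$. As in Lemma \ref{lem:product}, we then have
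$Y_j=L_j+X_j$ with
$$\rank L_j\le2n^{1-3\delta},\qquad\|X_j\|_{\row}\le3n^{1/2+2\gamma}.$$
Let $L=\sqrt{(1-1/n)/J}\,\sum_jL_j$. By \eqref{eq:J}, its rank is at most
$2n^{1-2\delta}\le k$. By \eqref{eq:holder} and \eqref{eq:J}, for all $p\in[1,2]$,
$$\|A-L\|_p\le\sqrt J\cdot n^{1/p}\cdot3n^{1/2+2\gamma}+2n^{2/p-1/2}
\le5n^{1/p+1/2+3\gamma}\le n^{1/p+1/2+\eta}.$$
This is the stated bound, because $1/p+1/2=2/p-\theta$.

\emph{Item 2.} This follows from Lemma \ref{lem:null} and \eqref{eq:holder}.

\emph{Item 3.} Let $f$ have degree at most $n^{1-\gamma}$. With the other two
factors fixed, $f(O_j\Sigma_jO_j')$ is a polynomial of degree at most $n^{1-\gamma}$
in $O_j$, and likewise in $O_j'$. We may therefore replace first $O_j$ and then
$O_j'$ by a Haar matrix without changing the mean. The resulting product is
distributed as $G$, by orthogonal invariance of the Gaussian. So each $Y_j$ matches
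$n^{1-\gamma}$ moments. Now replace the $Y_j$ in $f(A)$ by independent Gaussian
matrices, one at a time. Again the mean is unchanged, and at the end $A$ is
distributed as $G$. Since $n^{1-\gamma}\ge n^{1-\eta}$, item 3 follows.

\emph{Item 4.} Let $f$ have degree at most $n^c$. For fixed $W$, the value $f(A)$ is
a polynomial in $Z$ of degree at most $\lfloor n^c\rfloor$. By \eqref{eq:J}, the
$Y_j$ match enough moments for Theorem \ref{thm:km} to apply. Replacing $Z$ by a
Gaussian matrix thus changes $\Pr[f(A)\ge0]$ by at most $n^{-c}$. It remains to
average over $W$.
\end{proof}

\begin{remark}
The noise $W$ is not needed for Theorem \ref{thm:main}. It is included for the sake
of Conjecture \ref{conj}. Samples from $\mu_F$ have rational entries with small
denominators, and exact arithmetic structure of this kind is a known way for an
algorithm to succeed where low-degree polynomials fail.
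\end{remark}

\subsection{Consequences}

\begin{proof}[Proof of Corollary \ref{cor:alg}]
Run the algorithm with $k=\lfloor n^{1-\delta}\rfloor$. Accept if its output has
rank at most $n/32$ and error less than $\frac34c_0n^{2/p}$. By item 2, the test
accepts $G$ with probability $o(1)$.

Let $A\sim\calP$. By item 3, $\|A\|_F^2$ has mean $n^2$ and variance $2n^2$. So
$\|A\|_p\le2n^{2/p}$ with probability $1-o(1)$, by Chebyshev's inequality and
\eqref{eq:holder}. Suppose that this bound and item 1 hold and that the algorithm
succeeds. Its output has rank at most $k^{1+\delta}\le n^{1-\delta^2}\le n/32$, and
error at most
$$\Big(n^{\theta-\xi}\cdot n^{-\theta+\xi/2}+\frac{c_0}2\Big)n^{2/p}
=\Big(\frac{c_0}2+o(1)\Big)n^{2/p}.$$
Hence the test accepts.
\end{proof}

\begin{remark}
The algorithm only needs to handle entries with $O(\log n)$ bits. Rounding the input
to multiples of $1/n$ changes every error by at most $n^{2/p-1}$, which is
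negligible in both items 1 and 2.
\end{remark}

\begin{corollary}[Spectral Statistics]\label{cor:spectral}
Let $M(\cdot)$ be a symmetric $m\times m$ matrix whose entries are polynomials of
degree at most $d$. Let $q\ge2$ be even with $qd\le n^{1-\eta}$, and let
$A\sim\calP$. Then $(\E\|M(A)\|_{\op}^q)^{1/q}$ and $(\E\|M(G)\|_{\op}^q)^{1/q}$ are
within a factor $m^{1/q}$ of each other.
\end{corollary}
\begin{proof}
We have $\|M\|_{\op}^q\le\tr M^q\le m\|M\|_{\op}^q$, and
$\E\tr M(A)^q=\E\tr M(G)^q$ by item 3.
\end{proof}

For the largest admissible $q$, this factor is $1+o(1)$ whenever
$d\log(2m)=o(n^{1-\eta})$. So the corollary covers matrices of subexponential size.

\appendix
\section{A Matching Test of Degree Four}\label{app:four}

The following elementary bound shows that $\theta$ cannot be replaced by a larger
exponent in Theorem \ref{thm:main}.

\begin{proposition}[Degree Four Attains the Exponent]\label{prop:four}
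For $A\in\R^{n\times n}$ let
$$f(A)=\frac{\|A\|_F^2}{n}-\frac{\|A^TA\|_F^2}{4n^2}-\frac n4 .$$
Then $f(G)\ge0$ with probability $1-o(1)$. If $f(A)\ge0$, then
$\OPT_{p,k}(A)\ge\frac18n^{-\theta}\cdot n^{2/p}$ for all $p\in[1,2]$ and
$k\le n/8$.
\end{proposition}
\begin{proof}
The quantities $\|G\|_F^2/n^2$ and $\|G^TG\|_F^2/n^3$ converge in probability to $1$
and $2$, the first two moments of the Marchenko--Pastur law. So $f(G)/n\to1/4$ in
probability.

Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $A$, and put
$x_i=\sigma_i^2/n$. If $f(A)\ge0$, then $\sum_i(x_i-x_i^2/4)\ge n/4$. For $x\ge0$ we
have $x-x^2/4\le\min(x,1)\le x^{p/2}$. Therefore
$$\sum_{i>k}x_i^{p/2}\ge\sum_{i>k}\min(x_i,1)\ge\frac n4-k\ge\frac n8 .$$
The entrywise $\ell_p$ norm is at least the Schatten $p$-norm. This is the triangle
inequality for $p=1$ and an equality for $p=2$, and it follows for the values in
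between by interpolation. By the Eckart--Young--Mirsky theorem,
$$\OPT_{p,k}(A)\ge\Big(\sum_{i>k}\sigma_i^p\Big)^{1/p}
\ge\sqrt n\,(n/8)^{1/p}\ge\tfrac18\,n^{1/p+1/2},$$
which is the stated bound.
\end{proof}

\end{document}
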